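\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\tV}{\widetilde{\mathcal V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{\Large\bf Critical Lipschitz weights for mean-field anticipated BSDEs\\ driven by fractional Brownian motion}
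\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar mean-field anticipated backward stochastic differential equations driven by fractional Brownian motion with $H>1/2$, in the class where the solution and the generator at time $t$ are functions of a Gaussian factor $\eta_t$. We ask how fast the Lipschitz constants in $Z$ may blow up at $t=0$. The critical weight is $\rho_t\sim Ht^{H-1}$, for which the usual square integrability condition fails. First, if the generator is Lipschitz with constant $\kappa\rho_t$ in $Z_t$ and $\mu\rho_t$ in its independent copy, we prove well-posedness when $\mu\,\E[(e^{\kappa|\xi|}-1)/\kappa]<1$, where $\xi$ is standard normal. Then, a linear equation shows that this condition is necessary for all such equations to be solvable. Both results extend to an anticipated mean-field term, the second one for proportional anticipation. Finally, when $Z_t$ is the only critical argument, the constant $c\rho_t\sqrt{2\log\log(1/t)}$ guarantees solvability if and only if $c\le1$. The proofs use a Lyapunov functional whose dissipation is given by the Gaussian isoperimetric inequality.
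\end{abstract}

\textbf{Keywords}: Mean-field BSDE; Anticipated BSDE; Fractional Brownian motion; Singular Lipschitz coefficient; Gaussian isoperimetry.

\textbf{2020 Mathematics Subject Classification}: 60H10, 60G22, 60E15, 35K58.

\section{Introduction}

Fractional Brownian motion (fBm, for short) with Hurst parameter $H\in(0,1)$ is the centered Gaussian process $B^H$ with $B^H_0=0$ and
\[
\E|B^H_t-B^H_s|^2=|t-s|^{2H},\qquad s,t\ge0 .
\]
Its size at time $t$ is $t^H$, so a drift of order $t^{H-1}$ is as strong as the noise at every small scale. This paper concerns backward equations whose generators have this strength. We take $H>1/2$ throughout.

The theory of nonlinear backward stochastic differential equations (BSDEs) began with Pardoux and Peng \cite{PP}. Mean-field BSDEs are due to Buckdahn et al.\ \cite{BDLP,BLP}, and anticipated BSDEs to Peng and Yang \cite{PY}. For fBm and the divergence integral, Hu and Peng \cite{HP} and Maticiuc and Nie \cite{MN} constructed solutions which are functions of time and of a Gaussian process $\eta$. Bender \cite{Be} related such solutions to Brownian BSDEs by a time change. Bender and Viitasaari \cite{BV} showed that some restriction on the terminal value is unavoidable, even for linear equations. Anticipated fractional equations were studied in \cite{WS,ZIM}.

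Douissi, Wen and Shi \cite{DWS} brought these features together in mean-field anticipated BSDEs (MF-ABSDEs) of the form
\begin{equation}\label{intro}
-dY_t=\E'\big[f(t,\eta_t,Y'_t,Z'_t,Y_t,Z_t,Y'_{t+\delta(t)},Z'_{t+\zeta(t)},Y_{t+\delta(t)},Z_{t+\zeta(t)})\big]dt-Z_t\,dB^H_t ,
\end{equation}
where a prime denotes an independent copy. They give two proofs of well-posedness. One needs the Lipschitz constants in the $Z$-arguments to be $O(t^{H-1/2})$, and the other needs them only to be bounded. The difference between these hypotheses suggests a question: \emph{what are the largest Lipschitz weights that can be allowed, and are they the same for $Z$, for $Z'$, and for the anticipated $Z'$?}

For Brownian BSDEs the standard hypothesis on a time-dependent Lipschitz constant in $z$ is square integrability; see Chen and Wang \cite{CW}, and \cite{ZLHF} for random coefficients. Under the time change of \cite{Be}, it asks a weight $l_t$ to satisfy $\int_0 l_t^2\,t^{1-2H}dt<\infty$. This excludes $l_t=t^{H-1}$. Jeanblanc and R\'eveillac \cite{JR} treat a different singularity, in $y$ and at the terminal time.

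We answer the question for generators whose value at time $t$ is a function of $\eta_t$. Let $\rho_t\sim Ht^{H-1}$ be the weight defined in \eqref{scales}. Let the Lipschitz constants in $Z_t$, $Z'_t$ and $Z'_r$, where $r=t+\zeta(t)$, be $\kappa_t\rho_t$, $\mu_t\rho_t$ and $\nu_r\rho_r$. Here $\mu,\nu$ are bounded, $\kappa$ is nonincreasing and varies slowly, and the other arguments have subcritical weights. Let $L$ bound the density of the image of Lebesgue measure under $t\mapsto t+\zeta(t)$. With $\Phi$ the standard normal distribution function and a clock $\tau_t\sim H\log(1/t)$, put
\begin{equation}\label{Lambda}
m(k)=\frac{2e^{k^2/2}\Phi(k)-1}{k},\qquad
\Lambda_t(\vartheta)=m(\kappa_t)\Big(\mu_t+L\nu_t+\sqrt{\frac\pi2}\,\frac{\vartheta}{\tau_t}\Big),
\end{equation}
where $m(0)=\sqrt{2/\pi}$. First, we prove well-posedness in the spaces of \cite{DWS,MN} when $\limsup_{t\downarrow0}\Lambda_t(1/2)<1$. As in \cite{MN}, the equation is required to hold for $t>0$. Second, for $\zeta(t)$ proportional to $t$, we give a linear equation with no solution in these spaces when $\Lambda_t(1/2)\ge1$ for all small $t$. If the equation must also hold at $t=0$, with a drift in $L^1(dt\otimes\mathbb P)$, the same two statements hold with $\Lambda_t(1)$.

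In particular, for constant coefficients and proportional anticipation the exact condition is
\[
(\mu+L\nu)\,m(\kappa)<1 .
\]
Thus $Z$ and $Z'$ behave differently. On its own, $Z'$ tolerates exactly the constants $\mu<\sqrt{\pi/2}$. On its own, $Z$ tolerates every constant, and even $\kappa_t=\sqrt{2\log\log(1/t)}$, but no larger multiple of this function. When both are present, the admissible $\mu$ decays like $\frac\kappa2e^{-\kappa^2/2}$. By comparison, for $\nu=0$ the energy estimate and the Poincar\'e inequality reach only $\kappa+\mu<1$. We know of no earlier determination of these thresholds, even for Brownian motion.

In self-similar variables, the limit $t\downarrow0$ becomes a large time problem for the Ornstein--Uhlenbeck operator. This change of variables is classical; see Gradinaru and Offret \cite{GO} for forward equations. That an arbitrary constant $\kappa$ is harmless when $\mu=\nu=0$ parallels the theory of ergodic BSDEs of Debussche, Hu and Tessitore \cite{DHT}. The mean-field term requires more, namely the optimal bound on $\E\int\rho_t|Z_t|dt$ when $Z$ may change sign. We obtain it from a Lyapunov functional of the law of $Y_t$. The level set computation behind it is that of Talenti \cite{Ta}, in the Gaussian form used by Betta et al.\ \cite{BBMP} and Chiacchio \cite{Ch}. What is specific to our problem is the choice of the functional, for which the dissipation balances the $Z$-term exactly.

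Section 2 reduces the equation to a parabolic one and studies the functional. Section 3 proves well-posedness, and Section 4 proves non-existence. Section 5 contains the explicit thresholds and two examples.

\section{Preliminaries}

Let $\gamma$ be the standard Gaussian measure on $\R$, let $\varphi$ be its density, and put $\bar\Phi=1-\Phi$ and $c_0=\sqrt{\pi/2}$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\gamma)$, $\gamma(v)$ for the mean of $v$, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ or $L^p(\Omega)$. The space derivative is $\partial$, and a dot denotes the time derivative. The Ornstein--Uhlenbeck operator is $\cA=\partial^2-x\partial$, with domain $W^{2,2}(\gamma)$. Positive constants $c,C$ may change from line to line.

\subsection{Fractional Brownian motion}

Fix $T>0$ and $K\ge0$, and let $\phi(x)=H(2H-1)|x|^{2H-2}$. Let $\cH$ be the completion of $C[0,T+K]$ for the scalar product $\iint\phi(s-t)u_sv_t\,ds\,dt$. The integral $\int u\,dB^H$ is the divergence, that is, the adjoint of the Malliavin derivative $D^H$. It is a closed operator from $L^2(\Omega;\cH)$ to $L^2(\Omega)$; see \cite{Nu}.

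The symmetric kernel $\phi(s-t)(st)^{1/2-H}$ is homogeneous of degree $-1$, and $\int_0^\infty\phi(1-t)t^{-H}dt<\infty$. So it is bounded on $L^2(0,\infty)$ by \cite[Theorem 319]{HLP}, which gives
\begin{equation}\label{hardy}
\|u\|_{\cH}^2\le C\int_0^{T+K}t^{2H-1}u_t^2\,dt .
\end{equation}

Let $\eta_t=\eta_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB^H_s$, where $\eta_0\in\R$ and $b,\sigma$ are deterministic and continuous on $[0,T+K]$, with $\sigma>0$. Let $\vs_t$ be the standard deviation of $\eta_t$ and let $\hat\sigma_t=\int_0^t\phi(t-s)\sigma_s\,ds$, so that $\vs_t\dot\vs_t=\sigma_t\hat\sigma_t$. For $t>0$ define
\begin{equation}\label{scales}
\xi_t=\frac{\eta_t-\E\eta_t}{\vs_t},\qquad a_t=\frac{\dot\vs_t}{\vs_t},\qquad \rho_t=\frac{\hat\sigma_t}{\vs_t},\qquad \tau_t=1+\log\frac{\vs_T}{\vs_t}.
\end{equation}
Then $\dot\tau=-a$, and as $t\downarrow0$,
\[
\vs_t\sim\sigma_0t^H,\qquad a_t\sim H/t,\qquad \rho_t\sim Ht^{H-1},\qquad \tau_t=H\log(1/t)+O(1).
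\]
For constant $\sigma$ we have exactly $\rho_t=Ht^{H-1}$. The map $v\mapsto v(\xi_t)$ identifies $L^2(\gamma)$ with the space $L^2_t$ of square integrable functions of $\eta_t$.

Let $0<t_1<T$, $w_T\in L^2(\gamma)$ and $\psi\in L^2(t_1,T;L^2(\gamma))$. The equation
\begin{equation}\label{pde}
-\dot w_t=a_t\cA w_t+\psi_t
\end{equation}
is diagonal in the basis of monic Hermite polynomials $\He_n$, and this yields the following standard facts. It has a unique solution in $C([t_1,T];L^2(\gamma))\cap L^2(t_1,T;W^{1,2}(\gamma))$, and
\begin{equation}\label{energy}
-\tfrac12\tfrac{d}{dt}\|w_t\|_2^2=-a_t\|\partial w_t\|_2^2+(w_t,\psi_t).
\end{equation}
Moreover, $\dot w$ and $\cA w$ belong to $L^2(t_1,T';L^2(\gamma))$ for every $T'<T$, and also for $T'=T$ if $w_T\in W^{1,2}(\gamma)$.

For smooth data, the link between fractional BSDEs and parabolic equations is in \cite{Be,HP,MN}. We need it for square integrable data.

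\begin{lemma}\label{transfer}
Let $w_t\in L^2(\gamma)$ for $t\in[t_1,T]$, and let $p,\psi\in L^2(t_1,T;L^2(\gamma))$. Put $Y_t=w_t(\xi_t)$ and $Z_t=\sigma_t\vs_t^{-1}p_t(\xi_t)$. Then the divergence integrals below exist and
\begin{equation}\label{linear}
Y_t=Y_T+\int_t^T\psi_s(\xi_s)\,ds-\int_t^TZ_s\,dB^H_s,\qquad t\in[t_1,T],
\end{equation}
if and only if $w$ solves \eqref{pde} and $p_t=\partial w_t$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Let $\chi$ be a strictly positive continuous function on $[0,T+K]$, and let $\Psi_n$ be the $n$th Wick power of $\int\chi\,dB^H$. Then $D^H\Psi_n=n\Psi_{n-1}\chi$. By polarization, these variables span a dense subspace of $\mathbb D^{1,2}$. Put
\[
\theta_t=\E[\xi_t\Psi_1]=\vs_t^{-1}\int_0^t\sigma_s(\phi*\chi)(s)\,ds>0 .
\]
Then $\dot\theta+a\theta=\sigma\vs^{-1}(\phi*\chi)$, and $\E[v(\xi_t)\Psi_n]=\theta_t^nv^{(n)}$, where $v^{(n)}=(v,\He_n)$. By the duality which defines the divergence, \eqref{linear} is equivalent to the identities
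\[
\theta_t^nw_t^{(n)}=\theta_T^nw_T^{(n)}+\int_t^T\Big(\theta_s^n\psi_s^{(n)}-n\theta_s^{n-1}(\dot\theta_s+a_s\theta_s)p_s^{(n-1)}\Big)ds
\]
for all $n,\chi,t$. These say that $w^{(n)}$ is absolutely continuous and that, a.e.,
\begin{equation}\label{modes}
\dot w^{(n)}-naw^{(n)}+\psi^{(n)}=n\big(a+\dot\theta/\theta\big)\big(p^{(n-1)}-w^{(n)}\big).
\end{equation}
For fixed $t$, the number $a_t+\dot\theta_t/\theta_t$ is the ratio of the integrals of $\chi$ against $\sigma_t\phi(t-\cdot)$ and against $\int_0^t\sigma_s\phi(s-\cdot)ds$. The first kernel is unbounded and the second is bounded, so the ratio is not constant in $\chi$. Letting $\chi$ run through a countable dense family, we see that \eqref{modes} holds for all $\chi$ exactly when both of its sides vanish a.e. The left side gives \eqref{pde}, and the right side gives $p=\partial w$.
\end{proof}

In this situation,
\begin{equation}\label{dict}
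\rho_tZ_t=a_t\,\partial w_t(\xi_t),\qquad c\,a_t\|\partial w_t\|_2^2\le t^{2H-1}\E|Z_t|^2\le C\,a_t\|\partial w_t\|_2^2 .
\end{equation}

\subsection{A functional of the law}

For $k>0$ define
\[
G_k(x)=\sgn(x)\frac{e^{k|x|}-1}{k},\qquad \pi_k=\frac{|G_k|\varphi}{m(k)},\qquad S_k(x)=\int_{|x|}^\infty\pi_k(y)\,dy ,
\]
and extend these by continuity to $k=0$, so that $G_0(x)=x$. Direct computation gives
\begin{equation}\label{basic}
\partial G_k=1+k|G_k|,\qquad \gamma(|G_k|)=m(k),\qquad 0\le m'(k)\le C(1+k)m(k),
\end{equation}
and $m(k)\sim2e^{k^2/2}/k$ as $k\to\infty$. Thus $\pi_k$ is an even probability density, and $S_k\le S_k(0)=1/2$.

\begin{lemma}\label{weights}
The following statements hold.
\begin{itemize}
\item[(a)] $0\le\partial_kS_k\le\pi_k$. In particular, $S_k\ge S_0=c_0\varphi$.
\item[(b)] $S_k(x)\ge\frac12\bar\Phi(|x|-k)$.
\item[(c)] For $\eps>0$, the function
\[
\ell_\eps(k)=\inf_{x\in\R}\Big(1+\frac{\eps|G_k(x)|}{2(1+k)}\Big)\frac{\varphi(x)}{S_k(x)}
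\]
is at most $1/c_0$, is bounded away from zero on compact subsets of $(0,\infty)$, and tends to $1/c_0$ as $k\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry and continuity we may take $x,k>0$.

(a) Up to terms depending only on $k$, the functions $\partial_k\log\pi_k$ and $(\partial_k+\partial)\log\pi_k$ are
\[
\frac{x}{1-e^{-kx}}\qquad\text{and}\qquad\frac{x+k}{e^{kx}-1}.
\]
The first increases in $x$ and the second decreases. Both $\partial_k\pi_k$ and $(\partial_k+\partial)\pi_k$ have integral zero over $(0,\infty)$, since $\pi_k$ has mass $1/2$ there and $\pi_k(0)=0$. Hence their integrals over $(x,\infty)$ are nonnegative and nonpositive, respectively. These integrals are $\partial_kS_k(x)$ and $\partial_kS_k(x)-\pi_k(x)$.

(b) The ratio of the probability density $2\pi_k1_{(0,\infty)}$ to $\varphi(\cdot-k)$ is a multiple of $(1-e^{-kx})^+$, which is nondecreasing. So the first law stochastically dominates the second.

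(c) Taking $x=0$ gives $\ell_\eps\le2\varphi(0)=1/c_0$. Fix $x_0>0$. For $x\le x_0$ we have $\varphi(x)/S_k(x)\ge2\varphi(x_0)$. For $x\ge x_0$,
\[
\frac{S_k(x)}{G_k(x)\varphi(x)}=\frac1{m(k)}\int_0^\infty\frac{G_k(x+y)}{G_k(x)}e^{-xy-y^2/2}dy
\le\frac{\sqrt{2\pi}\,e^{(k-x_0)^2/2}}{m(k)(1-e^{-kx_0})}.
\]
The last expression is continuous in $k>0$ and is $o(1/k)$ at infinity. This gives the lower bound on compact sets and $\liminf_{k\to\infty}\ell_\eps(k)\ge2\varphi(x_0)$. Now let $x_0\downarrow0$.
\end{proof}

Since $\gamma$ has no atoms, every $v\in L^2(\gamma)$ can be written as $v=v^*(U)$, where $v^*$ is nondecreasing and $U:\R\to\R$ preserves $\gamma$. We call $U$ a \emph{normal score} of $v$, and set
\[
\cJ_k(v)=\frac{(G_k(U),v)}{m(k)} .
\]
By the Hardy--Littlewood rearrangement inequality, this is the maximum of the same expression over all $\gamma$-preserving maps $U$. So $\cJ_k$ is a seminorm which depends only on the law of $v$, and $(k,v)\mapsto\cJ_k(v)$ is locally Lipschitz on $[0,\infty)\times L^2(\gamma)$.

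Let $I=(\operatorname{ess\,inf}v,\operatorname{ess\,sup}v)$ and $X(\lambda)=\Phi^{-1}(\gamma\{v\le\lambda\})$ for $\lambda\in I$. Up to null sets, $\{v>\lambda\}=\{U>X(\lambda)\}$. Since $G_k/m(k)$ and its $k$-derivative are odd, the layer cake formula gives
\begin{equation}\label{layer}
\cJ_k(v)=\int_IS_k(X(\lambda))\,d\lambda,\qquad \partial_k\cJ_k(v)=\int_I\partial_kS_k(X(\lambda))\,d\lambda .
\end{equation}

\begin{lemma}\label{iso}
Let $v\in W^{2,2}(\gamma)$ have normal score $U$. For every Borel function $\chi\ge0$ and every $k\ge0$,
\begin{align}
\int_I\chi(X)\varphi(X)\,d\lambda&\le\int\chi(U)|\partial v|\,d\gamma,\label{iso1}\\
\int\big(1+k|G_k(U)|\big)|\partial v|\,d\gamma&\le-(G_k(U),\cA v).\label{iso2}
\end{align}
\end{lemma}

\begin{proof}
On each level set of $v$, both $\partial v$ and $\cA v$ vanish a.e. Outside the countably many level sets of positive measure, $U=X(v)$ a.e. So we may replace $U$ by $X(v)$ in all the integrals.

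Let $P(\lambda)$ be the Gaussian perimeter of $\{v>\lambda\}$. By the coarea formula, $P$ is the density of the image of the measure $|\partial v|\gamma$ under $v$. The Gaussian isoperimetric inequality \cite{Bo} states that a set of measure $\Phi(x)$ has perimeter at least $\varphi(x)$. Hence $P\ge\varphi(X)$, and \eqref{iso1} follows.

Put $Q(\lambda)=-\int_{\{v>\lambda\}}\cA v\,d\gamma$. This function is continuous, because $\cA v$ vanishes a.e.\ on level sets. Integrating by parts against the truncation of $v$ to $[\lambda_1,\lambda_2]$, we get
\[
\int_{\lambda_1}^{\lambda_2}Q\,d\lambda=\int_{\{\lambda_1<v\le\lambda_2\}}|\partial v|^2d\gamma .
\]
Thus $Q\ge0$, and by the Cauchy--Schwarz inequality,
\[
\Big(\int_{\lambda_1}^{\lambda_2}P\,d\lambda\Big)^2\le\big(\Phi(X(\lambda_2))-\Phi(X(\lambda_1))\big)\int_{\lambda_1}^{\lambda_2}Q\,d\lambda .
\]
Lebesgue differentiation gives $P^2\le\varphi(X)X'Q$ a.e. Since $P\ge\varphi(X)>0$, we obtain $P\le X'Q$ a.e.\ on $I$. The function $G_k\circ X$ is nondecreasing and $\gamma(\cA v)=0$, so Fubini's theorem yields
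\[
-(G_k(U),\cA v)=\int_IQ\,d(G_k\circ X)\ge\int_I\partial G_k(X)\,X'Q\,d\lambda\ge\int_I\partial G_k(X)\,P\,d\lambda .
\]
By the coarea formula and \eqref{basic}, this is \eqref{iso2}.
\end{proof}

The next inequality passes from $\cJ_k$ back to $L^2$. Its constant must not depend on $k$, because $k$ will be allowed to tend to infinity.

\begin{lemma}\label{nash}
There is an absolute constant $C$ such that, for $k>0$ and $v\in W^{1,2}(\gamma)$,
\[
k\|v-\gamma(v)\|_2\le Ck\,\cJ_k(v)+\tfrac23\|\partial v\|_2 .
\]
\end{lemma}

\begin{proof}
Let $v_0$ be the truncation of $v$ to $I_0=[v^*(-3k),v^*(3k)]$, and let $v_1=v-v_0$. Then $\gamma\{v_1\ne0\}\le2\bar\Phi(3k)\le e^{-9k^2/2}$. Jensen's inequality and the logarithmic Sobolev inequality \cite{Gr} give
\[
\tfrac92k^2\|v_1\|_2^2\le\operatorname{Ent}_\gamma(v_1^2)\le2\|\partial v_1\|_2^2\le2\|\partial v\|_2^2 .
\]
So $k\|v_1-\gamma(v_1)\|_2\le\frac23\|\partial v\|_2$.

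In the interior of $I_0$ we have $|X|\le3k$, and hence $|X|-k\le\frac23|X|$. Since $\frac14>\frac29$, we have $\bar\Phi(x)^{1/2}\le C\bar\Phi(2x/3)$ for all $x\ge0$. The indicator of $\{v>\lambda\}$ has variance at most $\bar\Phi(|X(\lambda)|)$. Minkowski's inequality, Lemma \ref{weights}(b) and \eqref{layer} therefore give
\[
\|v_0-\gamma(v_0)\|_2\le\int_{I_0}\bar\Phi(|X|)^{1/2}d\lambda\le C\int_{I_0}S_k(X)\,d\lambda\le C\cJ_k(v).\qedhere
\]
\end{proof}

\section{Well-posedness}

Let $\delta,\zeta:[0,T]\to[0,\infty)$ be continuous, and write $r(t)=t+\zeta(t)$. As in \cite{DWS,PY}, we assume that $t+\delta(t)\le T+K$ and $r(t)\le T+K$, and that there are constants $L_0,L$ such that
\begin{equation}\label{L}
\int_t^Tu(s+\delta(s))\,ds\le L_0\int_t^{T+K}u(s)\,ds,\qquad \int_t^Tu(r(s))\,ds\le L\int_t^{T+K}u(s)\,ds
\end{equation}
for all $t\in[0,T]$ and all Borel $u\ge0$. A \emph{generator} is a family of maps
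\[
F_t:L^2_t\times L^2_t\times L^2_{t+\delta(t)}\times L^2_{r(t)}\longrightarrow L^2_t,\qquad t\in(0,T],
\]
which is jointly Borel when all these spaces are identified with $L^2(\gamma)$. We abbreviate $F_t(Y_t,Z_t,Y_{t+\delta(t)},Z_{r(t)})$ to $F_t(Y,Z)$. The equation is
\begin{equation}\label{bsde}
\begin{cases}
\displaystyle Y_t=g(\eta_T)+\int_t^TF_s(Y,Z)\,ds-\int_t^TZ_s\,dB^H_s,& t\le T,\\[2mm]
Y_t=g(\eta_t),\quad Z_t=h(\eta_t),& t\in(T,T+K].
\end{cases}
\end{equation}
The unknowns are Borel functions of $(t,\eta_t)$. For such a pair put
\[
N_t^2=\E|Y_t|^2+t^{2H-1}\E|Z_t|^2 .
\]
The space $\tV\times\tV^H$ of \cite{DWS,MN} is a completion of smooth functions of $(t,\eta_t)$. By density, it consists of the pairs with $\int_0^{T+K}N_t^2dt<\infty$.

\begin{definition}
A \emph{local solution} is a pair which satisfies \eqref{bsde} and $\int_t^{T+K}N_s^2ds<\infty$ for every $t>0$. A \emph{solution} is a local solution in $\tV\times\tV^H$. A \emph{solution up to time zero} is a solution such that $\E\int_0^T|F_t(Y,Z)|dt<\infty$ and \eqref{bsde} also holds at $t=0$, with a constant $Y_0$.
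\end{definition}

The second notion is that of \cite[Definition 16]{MN}. Our assumptions are as follows.

\begin{itemize}
\item[(A1)] The functions $g,h$ are Borel, and
\[
\Theta=\E\Big[|g(\eta_T)|^2+\int_T^{T+K}\big(|g(\eta_t)|^2+|h(\eta_t)|^2\big)dt+\int_0^T|F_t(0,0)|^2dt\Big]<\infty .
\]
\item[(A2)] There are a nonincreasing $C^1$ function $\kappa:(0,T]\to[0,\infty)$, bounded Borel functions $\mu,\nu\ge0$ on $(0,T+K]$, and constants $C>0$, $\alpha\in(0,1/2]$ with the following property. For any two pairs, with difference $(\hat Y,\hat Z)$ and associated $\hat N$,
\[
|F_t(Y,Z)-F_t(\bar Y,\bar Z)|\le\kappa_t\rho_t|\hat Z_t|+\mu_t\rho_t\E|\hat Z_t|+\nu_{r(t)}\rho_{r(t)}\E|\hat Z_{r(t)}|+\hat R_t ,
\]
where $\|\hat R_t\|_2\le Ct^{\alpha-1/2}\big(\hat N_t+\hat N_{t+\delta(t)}+\hat N_{r(t)}\big)$.
\item[(A3)] $t(1+\kappa_t)\dot\kappa_t\to0$ as $t\downarrow0$.
\end{itemize}

\begin{remark}
The Lipschitz conditions (H2) and (H3) of \cite{DWS} both imply the inequality in (A2) with $\kappa=\mu=\nu=0$ and $\alpha=1-H$. The model for (A2) is
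\[
F_t=\E'\big[f(t,\eta_t,Y'_t,Z'_t,Y_t,Z_t,Y'_{t+\delta(t)},Z'_{r(t)},\Pi_tY_{t+\delta(t)},\Pi_tZ_{r(t)})\big].
\]
Here $\Pi_t$ is $\E[\,\cdot\,|\eta_t]$ or the quasi-conditional expectation; both are contractions from $L^2_s$ to $L^2_t$ for $s\ge t$. The Borel function $f$ has the three Lipschitz constants displayed in (A2), and bounded ones in the other five unknowns.

We require $F_t$ to be a function of $\eta_t$, as the fixed point argument in $\tV\times\tV^H$ does. Conditional expectations given the whole past need not have this property, since $\eta$ is not Markov, and they are not treated here.
\end{remark}

\begin{lemma}\label{local}
Under {\rm(A1)} and {\rm(A2)}, equation \eqref{bsde} has a unique local solution. For every $t_1\in(0,T)$,
\[
\sup_{t_1\le t\le T}\E|Y_t|^2+\int_{t_1}^{T+K}N_t^2\,dt\le C(t_1)\Theta .
\]
\end{lemma}

\begin{proof}
This is the usual contraction argument. On $[t_1,T]$ the coefficients in (A2) are bounded, and $a$ is bounded above and below. By \eqref{energy}, for $\lambda>0$ and $t\ge t_1$,
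\[
e^{\lambda t}\|w_t\|_2^2+\int_t^Te^{\lambda s}\Big(\frac\lambda2\|w_s\|_2^2+2a_s\|\partial w_s\|_2^2\Big)ds\le e^{\lambda T}\|w_T\|_2^2+\frac2\lambda\int_t^Te^{\lambda s}\|\psi_s\|_2^2\,ds .
\]
Given a pair with the prescribed values after $T$, insert it in $F$ and solve \eqref{linear} by Lemma \ref{transfer}. By \eqref{dict} and \eqref{L}, this map is a contraction for the norm $(\int_{t_1}^Te^{\lambda s}N_s^2ds)^{1/2}$ when $\lambda$ is large. The same inequality gives the estimate. By uniqueness, the solutions for different $t_1$ are consistent.
\end{proof}

The whole problem is therefore at $t=0$. Recall $\Lambda_t(\vartheta)$ from \eqref{Lambda}.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[(a)] If $\limsup_{t\downarrow0}\Lambda_t(1/2)<1$, then \eqref{bsde} has a unique solution, and
\[
\E\int_0^T\big(|Y_t|^2+t^{2H-1}|Z_t|^2\big)dt\le C\Theta .
\]
\item[(b)] If $\limsup_{t\downarrow0}\Lambda_t(1)<1$, then it is a solution up to time zero, $Y_t\to Y_0$ in $L^2$, and
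\[
\sup_{0\le t\le T}\|Y_t\|_2+\int_0^T\|F_t(Y,Z)\|_2\,dt\le C\Theta^{1/2}.
\]
\end{itemize}
The constants do not depend on $g,h$, and depend on $F$ only through the coefficients in {\rm(A2)}.
\end{theorem}

\subsection{The dissipation inequality}

Given a local solution, write $Y_t=w_t(\xi_t)$ and $F_t(Y,Z)=\psi_t(\xi_t)$. By Lemma \ref{transfer}, $w$ solves \eqref{pde} on $(0,T]$. Put
\[
z_t=\rho_t\E|Z_t|,\qquad t\in(0,T+K].
\]
Then $z_t\le Ct^{-1/2}N_t$, and $z_t=a_t\|\partial w_t\|_1$ for a.e.\ $t\le T$.

\begin{proposition}\label{diss}
Suppose that $|\psi_t|\le\kappa_ta_t|\partial w_t|+e_t+R_t$, where $e_t\ge0$ is a number and $R_t\in L^2(\gamma)$. Let $k:(0,T]\to[0,\infty)$ be nonincreasing and $C^1$. Let $U_t$ be a normal score of $w_t$, and put $A_t=\cJ_{k_t}(w_t)$. Then $A$ is continuous on $(0,T]$ and locally absolutely continuous on $(0,T)$, and for a.e.\ $t$,
\[
-\dot A_t\le-\frac{a_t}{m(k_t)}\int\Big[1+\Big(k_t-\kappa_t+\frac{\dot k_t}{a_t}\Big)|G_{k_t}(U_t)|\Big]|\partial w_t|\,d\gamma+e_t+\frac{\|G_{k_t}\|_2}{m(k_t)}\|R_t\|_2 .
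\]
\end{proposition}

\begin{proof}
The regularity of $A$ follows from that of $w$, because $\cJ$ is locally Lipschitz. Fix $t$ at which $A$ and $w$ are differentiable, $w_t\in W^{2,2}(\gamma)$, and \eqref{pde} holds. The function
\[
s\longmapsto A_s-\big(G_{k_s}(U_t),w_s\big)/m(k_s)
\]
is nonnegative and vanishes at $s=t$. Its derivative at $t$ is therefore zero. Omitting $t$, we obtain
\[
-\dot A=\frac{(G_k(U),a\cA w+\psi)}{m(k)}-\dot k\,\partial_k\cJ_k(w).
\]
The term with $\cA w$ is bounded by \eqref{iso2}. Since $U$ preserves $\gamma$,
\[
(G_k(U),\psi)\le\kappa a\int|G_k(U)||\partial w|\,d\gamma+m(k)e+\|G_k\|_2\|R\|_2 .
\]
Finally, $-\dot k\ge0$, while \eqref{layer}, Lemma \ref{weights}(a) and \eqref{iso1} give
\[
\partial_k\cJ_k(w)\le\int_I\pi_k(X)\,d\lambda\le\frac1{m(k)}\int|G_k(U)||\partial w|\,d\gamma .
\]
Adding the three bounds proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

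Let $\vartheta=1/2$ in case (a) and $\vartheta=1$ in case (b). Let $(Y,Z)$ be the local solution. By (A2), the hypothesis of Proposition \ref{diss} holds with
\begin{equation}\label{eR}
\begin{gathered}
e_t=\mu_tz_t+\nu_{r(t)}z_{r(t)},\qquad R_t=\big(|\psi_t|-\kappa_ta_t|\partial w_t|-e_t\big)^+,\\
\|R_t\|_2\le Ct^{\alpha-1/2}\big(N_t+N_{t+\delta(t)}+N_{r(t)}+\|F_t(0,0)\|_2\big).
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 1. Choice of the functional.} For $\eps\in(0,1)$ put
\[
k_t=\kappa_t+\frac{\eps}{1+\kappa_t},\qquad \beta=\vartheta+\eps .
\]
Then $k\ge\eps$ and $\dot\kappa\le\dot k\le0$. By \eqref{basic}, $m(k_t)\le e^{C\eps}m(\kappa_t)$ with an absolute constant $C$. We can fix $\eps$ so small that, for some $c>0$ and all small $t$,
\begin{equation}\label{gap}
m(k_t)\Big(\mu_t+(1+\eps)^\beta L\nu_t+\frac{\beta}{\ell_\eps(k_t)\tau_t}\Big)\le1-c .
\end{equation}
Indeed, by Lemma \ref{weights}(c), the last term contributes $o(1)$ if $\kappa$ is bounded, and $1/\ell_\eps(k_t)\to c_0$ if $\kappa_t\to\infty$. In both cases the upper limit of the left side is at most $(1+O(\eps))\limsup\Lambda_t(\vartheta)$.

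The hypothesis also gives $m(k_t)\le C\tau_t$. Since $|G_k(x)|\le|x|e^{k|x|}$, it follows that
\begin{equation}\label{growth}
k_t^2\le C\log(1+\tau_t),\qquad \|G_{k_t}\|_2\le C\tau_t^{C}.
\end{equation}
By (A3), $k-\kappa+\dot k/a\ge\eps/(2(1+k))$ for small $t$. So the integral in Proposition \ref{diss} is at least $\|\partial w_t\|_1$. By \eqref{iso1} and \eqref{layer}, it is also at least $\ell_\eps(k_t)A_t$. With $D_t=\max\{z_t,\ \ell_\eps(k_t)a_tA_t\}$, we obtain for a.e.\ small $t$
\begin{equation}\label{Aineq}
-\dot A_t\le-\frac{D_t}{m(k_t)}+e_t+C\tau_t^C\|R_t\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 2. The remainder and the anticipated term.} Take $t_0$ so small that \eqref{gap} and \eqref{Aineq} hold on $(0,t_0]$. For $t\in(0,t_0)$ put $\mathcal N=(\int_t^{t_0}N_s^2ds)^{1/2}$, which is finite. We write $M$ for any bound of the form
\[
M=C(t_0)\Theta^{1/2}+o(1)\,\mathcal N ,
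\]
where $o(1)\to0$ as $t_0\downarrow0$, and neither coefficient depends on $t$. Unlabelled constants $C$ depend on neither $t$ nor $t_0$.

For every fixed $j$, the function $\tau_s^js^{\alpha-1/2}$ is square integrable near zero. Hence \eqref{eR}, \eqref{L} and Lemma \ref{local} give
\begin{equation}\label{Rbound}
\int_t^{t_0}\tau_s^j\|R_s\|_2\,ds\le M .
\end{equation}
Next we claim that
\begin{equation}\label{ebound}
\int_t^{t_0}\tau_s^\beta e_s\,ds\le\int_t^{t_0}\tau_s^\beta\big(\mu_s+(1+\eps)^\beta L\nu_s\big)z_s\,ds+M .
\end{equation}
To see this, split the integral of $\tau_s^\beta\nu_{r(s)}z_{r(s)}$ into three parts.
\begin{itemize}
\item Where $r(s)>t_0$, we have $z_{r(s)}\le C(t_0)N_{r(s)}$. By the Cauchy--Schwarz inequality, \eqref{L} and Lemma \ref{local}, this part is at most $C(t_0)\Theta^{1/2}$.
\item Where $r(s)\le t_0$ and $\tau_s>(1+\eps)\tau_{r(s)}$, we have $r(s)\ge cs^{1/(1+\eps)}$. Hence $z_{r(s)}\le Cs^{-1/(2+2\eps)}N_{r(s)}$. Since $\tau_s^\beta s^{-1/(2+2\eps)}$ is square integrable, this part is at most $o(1)\mathcal N$.
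\item On the remaining set, $\tau_s^\beta\le(1+\eps)^\beta\tau_{r(s)}^\beta$. We apply \eqref{L} to $u=\tau^\beta\nu z1_{[t,t_0]}$.
\end{itemize}
This proves \eqref{ebound}.

\medskip\noindent\textbf{Step 3. Decay of the functional.} By the definition of $D$,
\[
-\frac d{ds}\big(\tau_s^\beta A_s\big)=\tau_s^\beta\Big(-\dot A_s+\frac{\beta a_sA_s}{\tau_s}\Big)\le\tau_s^\beta\Big(-\dot A_s+\frac{\beta D_s}{\ell_\eps(k_s)\tau_s}\Big).
\]
Integrate over $[t,t_0]$, and use \eqref{Aineq}--\eqref{ebound}, the bound $z\le D$, and \eqref{gap}. As $A_{t_0}\le C(t_0)\Theta^{1/2}$, we get
\[
\tau_t^\beta A_t+c\int_t^{t_0}\tau_s^\beta\frac{D_s}{m(k_s)}\,ds\le M .
\]
The same bound holds with any lower endpoint in $[t,t_0]$. Put $\bar e_s=e_s+\|R_s\|_2$. Using \eqref{gap}, \eqref{Rbound} and \eqref{ebound} once more, we obtain
\begin{equation}\label{decay}
\sup_{t\le s\le t_0}\tau_s^\beta A_s+\int_t^{t_0}\tau_s^\beta\,\bar e_s\,ds\le M .
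\end{equation}

\medskip\noindent\textbf{Step 4. Return to $L^2$.} Let $V_s=\|w_s-\gamma(w_s)\|_2$. We have $\|\psi\|_2\le\kappa a\|\partial w\|_2+\bar e$ and $\kappa\le k$. The energy identity for $w-\gamma(w)$, Lemma \ref{nash} and Young's inequality give
\[
-\tfrac12\tfrac d{ds}V^2\le-a\|\partial w\|_2^2+kaV\|\partial w\|_2+V\bar e\le-\tfrac14a\|\partial w\|_2^2+Cak^2A^2+V\bar e .
\]
Multiply by $\tau^{\beta_1}$, where $\beta_1=2\vartheta-1+\eps$. Differentiating this weight produces the term $\frac{\beta_1}{2\tau}\tau^{\beta_1}aV^2$. By the Poincar\'e inequality $V\le\|\partial w\|_2$, it is at most $\frac18\tau^{\beta_1}a\|\partial w\|_2^2$ when $t_0$ is small. Since $2\beta-\beta_1=1+\eps$ and $a\,ds=-d\tau$, \eqref{growth} and \eqref{decay} give
\[
\int_t^{t_0}\tau^{\beta_1}ak^2A^2ds\le CM^2\int_1^\infty\frac{\log(1+\tau)}{\tau^{1+\eps}}d\tau,\qquad
\int_t^{t_0}\tau^{\beta_1}V\bar e\,ds\le M\sup_{[t,t_0]}\tau^{\beta_1/2}V .
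\]
Consequently,
\begin{equation}\label{L2}
\sup_{[t,t_0]}\tau^{\beta_1}V^2+\int_t^{t_0}\tau^{\beta_1}a\|\partial w\|_2^2\,ds\le M^2 .
\end{equation}
For $s\in[t,t_0]$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{drift}
\int_s^{t_0}\|\psi_u\|_2\,du\le M+M\Big(\int_s^{t_0}a_u\kappa_u^2\tau_u^{-\beta_1}du\Big)^{1/2}.
\end{equation}
The function $\kappa^2\tau^{-\beta_1}$ is bounded, and $\gamma(w_s)=\gamma(w_{t_0})+\int_s^{t_0}\gamma(\psi_u)du$. Hence $\|Y_s\|_2\le M\tau_s^{1/2}$. Together with \eqref{dict} and \eqref{L2}, this gives
\[
\mathcal N\le C(t_0)\Theta^{1/2}+o(1)\,\mathcal N .
\]
Fix $t_0$ so that the last coefficient is at most $1/2$. Then $\mathcal N$ and all the bounds $M$ are at most $C\Theta^{1/2}$, uniformly in $t$. Letting $t\downarrow0$ and using Lemma \ref{local} proves (a).

\medskip\noindent\textbf{Step 5. The equation at time zero.} If $\vartheta=1$, then $\beta_1=1+\eps$. By \eqref{growth}, the last integral in \eqref{drift} stays bounded as $s\downarrow0$. Thus $\int_0^T\|F_t(Y,Z)\|_2dt\le C\Theta^{1/2}$, and $\E Y_t$ has a limit $Y_0$. By \eqref{L2}, $V_t\to0$. So $Y_t\to Y_0$ in $L^2$, and the bound on $\|Y_t\|_2$ follows.

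By the equation, $\int_t^TZ_s\,dB_s^H$ converges in $L^2$ as $t\downarrow0$. By \eqref{hardy}, $Z1_{[t,T]}\to Z1_{[0,T]}$ in $L^2(\Omega;\cH)$. Since the divergence is closed, \eqref{bsde} holds at $t=0$. \qed

\begin{remark}
The estimates give Lipschitz dependence on the data. Indeed, let $(\bar Y,\bar Z)$ solve the equation with data $(\bar g,\bar h,\bar F)$. The difference of the two solutions solves \eqref{bsde} with terminal data $g-\bar g$, $h-\bar h$ and generator $F_t(\bar Y+\cdot,\bar Z+\cdot)-\bar F_t(\bar Y,\bar Z)$. This generator satisfies (A2) with the same coefficients as $F$.
\end{remark}

\section{Non-existence theorem}

In this section the anticipation is proportional: $r(t)=qt$, with $q\ge1$ and $qT\le T+K$. Then \eqref{L} holds with $L=1/q$, and we use this value in $\Lambda$. Given any $\kappa,\mu,\nu$ as in (A2), consider the linear generator
\begin{equation}\label{extremal}
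F_t(Y,Z)=\sgn(\xi_t)\big(\kappa_t\rho_tZ_t+\mu_t\rho_t\E Z_t+\nu_{qt}\rho_{qt}\E Z_{qt}\big).
\end{equation}
It satisfies (A2) with $\hat R=0$. Assumption (A3) is not needed here.

\begin{theorem}\label{sharp}
Let $g$ be Lipschitz, nondecreasing and not constant, and let $h=0$. Let $(Y,Z)$ be the local solution of \eqref{bsde} with the generator \eqref{extremal}.
\begin{itemize}
\item[(a)] If $\Lambda_t(1/2)\ge1$ for all small $t$, then $\E\int_0^Tt^{2H-1}|Z_t|^2dt=\infty$. Hence there is no solution.
\item[(b)] If $\Lambda_t(1)\ge1$ for all small $t$, then $\E\int_0^T|F_t(Y,Z)|dt=\infty$. Hence there is no solution up to time zero.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1. Positivity of $Z$.} First consider the local solution of the equation in which $\E Z$ is replaced by $\E|Z|$ in both places. With $p=\partial w$, it satisfies \eqref{pde} with
\[
\psi_t(x)=\sgn(x)\big(\kappa_ta_tp_t(x)+e_t\big),\qquad e_t=\mu_tz_t+\nu_{qt}z_{qt}\ge0 .
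\]
Let $\partial^*u=xu-\partial u$. Recall that $\cA=-\partial^*\partial$ and that $(\partial^*u,\partial^*v)=(u,v)+(\partial u,\partial v)$ on $W^{1,2}(\gamma)$. Since $w_T\in W^{1,2}(\gamma)$, on each $[t_1,T]$ the function $p$ is square integrable with values in $W^{1,2}(\gamma)$, and $\dot p$ is square integrable with values in the dual space. We may therefore test the differentiated equation with $u=\min(p,0)$:
\[
-\tfrac12\tfrac d{dt}\|u\|_2^2=(a\cA w+\psi,\partial^*u)=-a\|\partial^*u\|_2^2+\kappa a\,\big(\sgn(x)u,\partial^*u\big)+2e_t\,\varphi(0)u(0).
\]
The last term is nonpositive, so the right side is at most $\frac14a\kappa^2\|u\|_2^2$. Since $u_T=0$, Gronwall's lemma gives $p\ge0$. Thus this pair also solves the linear equation, and by Lemma \ref{local} it equals $(Y,Z)$.

\medskip\noindent\textbf{Step 2. A lower bound.} Since $w_s$ is nondecreasing, the identity map is a normal score, and $\cJ_k(w_s)=\int S_kp_s\,dx$. For any $C^1$ function $k\ge0$, equation \eqref{pde} and \eqref{basic} show that $A_s=\cJ_{k_s}(w_s)$ satisfies
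\begin{equation}\label{exact}
-\dot A=-\frac z{m(k)}+e+\int\big[a(\kappa-k)\pi_k-\dot k\,\partial_kS_k\big]p\,dx .
\end{equation}
Fix $t\in(0,T)$ and choose
\[
k_s=\kappa_s\big(1-\vs_t/\vs_s\big),\qquad s\in[t,T].
\]
Then $k_t=0$. As $\dot\kappa\le0$, we also have $a(\kappa-k)\ge\max(0,\dot k)$. So the integral in \eqref{exact} is nonnegative, by Lemma \ref{weights}(a).

Put $\tilde A_s=A_s+L\int_s^{qs}\nu_uz_u\,du$, and recall that $z=0$ after $T$. Since $S_k\ge c_0\varphi$, we have $z_s\le a_sA_s/c_0\le a_s\tilde A_s/c_0$. Using $Lq=1$, we get
\[
-\frac d{ds}\tilde A_s\ge-\Big(\frac1{m(k_s)}-\mu_s-L\nu_s\Big)z_s\ge-\frac{a_s}{c_0}\Big(\frac1{m(k_s)}-\mu_s-L\nu_s\Big)^+\tilde A_s .
\]
Also $\tilde A_T\ge c_0\gamma(p_T)>0$, and this bound does not depend on $t$.

By \eqref{basic}, the function $km'(k)/m(k)^2$ is bounded. Hence
\[
0\le\frac1{m(k_s)}-\frac1{m(\kappa_s)}\le-C\log\Big(1-\frac{\vs_t}{\vs_s}\Big).
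\]
The integral of the right side against $a_s\,ds$ over $[t,T]$ is at most $C\int_0^1|\log(1-u)|\,du/u<\infty$.

Let $\vartheta=1/2$ in (a) and $\vartheta=1$ in (b). The hypothesis says that $1/m(\kappa_s)-\mu_s-L\nu_s\le c_0\vartheta/\tau_s$ for small $s$. Gronwall's lemma therefore gives $\tilde A_t\ge c\tau_t^{-\vartheta}$, with $c$ independent of $t$. Put $y_s=z_s/a_s$. Since $k_t=0$, we have $A_t=c_0y_t$. As $\nu$ is bounded and $a_s\le C/s$, we conclude that
\begin{equation}\label{lower}
y_t+\int_1^qy_{ut}\,\frac{du}u\ge c\,\tau_t^{-\vartheta}\qquad\text{for a.e. }t\in(0,T).
\end{equation}

\medskip\noindent\textbf{Step 3. Divergence.} The measure $dt/t$ is invariant under dilations, and $\int_0dt/(t\tau_t)=\infty$. So \eqref{lower} and Minkowski's inequality imply
\[
\int_0^Ty_t^{1/\vartheta}\,\frac{dt}t=\infty .
\]
For $\vartheta=1/2$ this proves (a), because $t^{2H-1}\E|Z_t|^2\ge cy_t^2/t$ by \eqref{dict}. For $\vartheta=1$ it says that $z$ is not integrable at zero. Since $Z\ge0$,
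\[
\E\int_0^T|F_t(Y,Z)|\,dt=\int_0^T(\kappa_t+\mu_t+L\nu_t)z_t\,dt .
\]
For small $t$, either $\kappa_t\ge1$ or $\mu_t+L\nu_t\ge1/m(1)-c_0/\tau_t$. So the coefficient of $z_t$ is bounded away from zero near $t=0$, and (b) follows.
\end{proof}

\begin{remark}
If $\nu=0$, the function $\zeta$ plays no role in Theorem \ref{sharp}. If $\nu\ne0$ and the anticipation is not proportional, we claim only the sufficiency in Theorem \ref{main}. The two theorems also leave open the case in which $\limsup\Lambda_t(\vartheta)\ge1$ while $\Lambda_t(\vartheta)<1$ for arbitrarily small $t$.
\end{remark}

\section{Applications and examples}

\subsection{Explicit thresholds}

Call a triple $(\kappa,\mu,\nu)$ \emph{admissible} if every equation satisfying (A1) and (A2) with these coefficients has a solution.

\begin{corollary}\label{curve}
Let $\kappa,\mu,\nu$ be constants. Suppose that $\nu=0$, or that $r(t)=qt$ and $L=1/q$. Then $(\kappa,\mu,\nu)$ is admissible if and only if
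\[
\mu+L\nu<\frac{\kappa}{2e^{\kappa^2/2}\Phi(\kappa)-1},
\]
where the right side is $\sqrt{\pi/2}$ for $\kappa=0$. In that case the solutions are solutions up to time zero.
\end{corollary}

\begin{proof}
Here $\Lambda_t(\vartheta)$ decreases to $(\mu+L\nu)m(\kappa)$ as $t\downarrow0$. Apply Theorems \ref{main}(b) and \ref{sharp}(a).
\end{proof}

This settles the question for power weights $t^\lambda$ in $Z$ and $Z'$. If $\lambda>H-1$, any constants are allowed, since such terms belong to the remainder in (A2). If $\lambda<H-1$, no positive constant is allowed in either variable: apply Theorem \ref{sharp}(a) with $\kappa_t=ct^{\lambda-H+1}$, or with $\mu=c_01_{(0,t_1)}$ and $t_1$ small. The two weights of \cite{DWS} are $\lambda=H-\frac12$ and $\lambda=0$.

\begin{corollary}
Let $\mu=\nu=0$.
\begin{itemize}
\item[(a)] If $\kappa_t=c\sqrt{2\log\log(1/t)}$ for small $t$, with $c>0$, then $(\kappa,0,0)$ is admissible if and only if $c\le1$.
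\item[(b)] If $\kappa_t^2=2\log\log(1/t)+\log\log\log(1/t)+d$ for small $t$, then $(\kappa,0,0)$ is admissible for $d<\log(4H^2/\pi)$ and is not admissible for $d>\log(4H^2/\pi)$.
\end{itemize}
For solutions up to time zero, {\rm(a)} is unchanged and the threshold in {\rm(b)} is $\log(H^2/\pi)$.
\end{corollary}

\begin{proof}
Assumption (A3) holds in both cases. Recall that $m(k)\sim2e^{k^2/2}/k$ and $\tau_t\sim H\log(1/t)$. In (a), $\Lambda_t(\vartheta)$ tends to $0$ if $c\le1$, and to $\infty$ if $c>1$. In (b), it tends to $\vartheta\sqrt\pi\,e^{d/2}/H$. Apply Theorems \ref{main} and \ref{sharp}.
\end{proof}

The constant $m(\kappa)$ has a direct meaning: it is the exact gain from a bounded perturbation of the equation to the weighted $L^1$ norm of $Z$.

\begin{corollary}
Let $\kappa\ge0$ be a constant. Suppose that a local solution of an equation satisfying {\rm(A1)} and {\rm(A2)} obeys $|F_t(Y,Z)|\le\kappa\rho_t|Z_t|+e_t$, with $e\ge0$ deterministic. Then
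\[
\E\int_0^T\rho_t|Z_t|\,dt\le m(\kappa)\Big(\|Y_T\|_\infty+\int_0^Te_t\,dt\Big),
\]
and the constant $m(\kappa)$ cannot be reduced.
\end{corollary}

\begin{proof}
Integrate the inequality of Proposition \ref{diss} with $k=\kappa$ and $R=0$, and use $A_t\ge0$ and $A_T\le\|Y_T\|_\infty$. For optimality, take \eqref{extremal} with $\mu=\nu=0$ and $w_T(x)=\max(-1,\min(nx,1))$. By Theorem \ref{main}(b), $\cJ_\kappa(w_t)\to0$ as $t\downarrow0$. So \eqref{exact} with $k=\kappa$ gives $\int_0^Tz_t\,dt=(G_\kappa,w_T)$, which tends to $m(\kappa)$ as $n\to\infty$.
\end{proof}

\subsection{Examples}

\begin{example}
Let $\eta=B^H$, $T=1$ and $\mu\ge0$. Consider
\[
Y_t=B^H_1+\mu\int_t^1Hs^{H-1}\sgn(B^H_s)\,\E Z_s\,ds-\int_t^1Z_s\,dB^H_s .
\]
The first Hermite coefficient of \eqref{pde} gives $\E Z_t=t^{-H\mu/c_0}$. So $t^{2H-1}(\E Z_t)^2$ is integrable exactly when $\mu<\sqrt{\pi/2}$, in agreement with Corollary \ref{curve}. If $\E Z_s$ is replaced by $Z_s$, the equation has a solution up to time zero for every $\mu$.
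\end{example}

\begin{example}
The failure above the critical curve is not caused by the jump of the sign function. Let $\kappa,\mu$ be constants with $\mu m(\kappa)>1$. Put $\chi(x)=\tanh(nx)$, and let $G$ solve $\partial G=1+\kappa\chi G$ with $G(0)=0$. Then $G$ is odd, $|G|\le|G_\kappa|$, and $(G,\chi)\to m(\kappa)$ as $n\to\infty$. Fix $n$ such that $\mu_0=1/(G,\chi)\le\mu$. The generator
\[
F_t(Y,Z)=\chi(\xi_t)\rho_t\big(\kappa Z_t+\mu_0\E Z_t\big)
\]
is smooth in the space variable and satisfies (A2) with coefficients $(\kappa,\mu,0)$. For the local solution with $Y_T=\xi_T$,
\[
-\frac d{dt}(G,w_t)=a_t\big(-\partial G+\kappa\chi G+1,\ \partial w_t\big)=0 .
\]
Thus $(G,w_t)$ is a positive constant. Since $\gamma(G)=0$, the Poincar\'e inequality shows that $\|\partial w_t\|_2$ is bounded away from zero. By \eqref{dict}, $Z\notin\tV^H$, so the equation has no solution.
\end{example}

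\begin{thebibliography}{99}

\bibitem{Be} C. Bender, Backward SDEs driven by Gaussian processes, Stochastic Process. Appl. 124 (2014) 2892--2916.

\bibitem{BV} C. Bender, L. Viitasaari, A general non-existence result for linear BSDEs driven by Gaussian processes, Stochastic Process. Appl. 127 (2017) 1204--1233.

\bibitem{BBMP} M.F. Betta, F. Brock, A. Mercaldo, M.R. Posteraro, A comparison result related to Gauss measure, C. R. Math. Acad. Sci. Paris 334 (2002) 451--456.

\bibitem{Bo} C. Borell, The Brunn--Minkowski inequality in Gauss space, Invent. Math. 30 (1975) 207--216.

\bibitem{BDLP} R. Buckdahn, B. Djehiche, J. Li, S. Peng, Mean-field backward stochastic differential equations: a limit approach, Ann. Probab. 37 (2009) 1524--1565.

\bibitem{BLP} R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, Stochastic Process. Appl. 119 (2009) 3133--3154.

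\bibitem{CW} Z. Chen, B. Wang, Infinite time interval BSDEs and the convergence of $g$-martingales, J. Austral. Math. Soc. Ser. A 69 (2000) 187--211.

\bibitem{Ch} F. Chiacchio, Comparison results for linear parabolic equations in unbounded domains via Gaussian symmetrization, Differential Integral Equations 17 (2004) 241--258.

\bibitem{DHT} A. Debussche, Y. Hu, G. Tessitore, Ergodic BSDEs under weak dissipative assumptions, Stochastic Process. Appl. 121 (2011) 407--426.

\bibitem{DWS} S. Douissi, J. Wen, Y. Shi, Mean-field anticipated BSDEs driven by fractional Brownian motion and related stochastic control problem, arXiv:1804.10482 (2018).

\bibitem{GO} M. Gradinaru, Y. Offret, Existence and asymptotic behaviour of some time-inhomogeneous diffusions, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013) 182--207.

\bibitem{Gr} L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975) 1061--1083.

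\bibitem{HLP} G.H. Hardy, J.E. Littlewood, G. P\'olya, Inequalities, second edition, Cambridge University Press, 1952.

\bibitem{HP} Y. Hu, S. Peng, Backward stochastic differential equation driven by fractional Brownian motion, SIAM J. Control Optim. 48 (2009) 1675--1700.

\bibitem{JR} M. Jeanblanc, A. R\'eveillac, A note on BSDEs with singular coefficients, arXiv:1309.5071 (2013).

\bibitem{MN} L. Maticiuc, T. Nie, Fractional backward stochastic differential equations and fractional backward variational inequalities, J. Theoret. Probab. 28 (2015) 337--395.

\bibitem{Nu} D. Nualart, The Malliavin Calculus and Related Topics, second edition, Springer, 2006.

\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990) 55--61.

\bibitem{PY} S. Peng, Z. Yang, Anticipated backward stochastic differential equations, Ann. Probab. 37 (2009) 877--902.

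\bibitem{Ta} G. Talenti, Elliptic equations and rearrangements, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 3 (1976) 697--718.

\bibitem{WS} J. Wen, Y. Shi, Anticipative backward stochastic differential equations driven by fractional Brownian motion, Statist. Probab. Lett. 122 (2017) 118--127.

\bibitem{ZIM} P. Zhang, N.A. Mohamed, A.I.N. Ibrahim, Anticipated BSDEs driven by fractional Brownian motion with time-delayed generator, arXiv:2305.13568 (2023).

\bibitem{ZLHF} Y. Zhang, X. Li, Y. Hu, S. Fan, Solvability of BSDEs with possibly unbounded stochastic coefficients on a general weighted $L^p$ space, arXiv:2603.13873 (2026).

\end{thebibliography}

\end{document}
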